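\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Real Polynomial Root-finding\\ from the Distances to a Single Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a real polynomial of degree $n$ whose roots lie in the unit disc and
whose nonreal roots stay at least $2^{-d}$ away from the real axis. We give a
short, self-contained proof of Pan's bound of $O((b+d)n\log n)$ arithmetic
operations for approximating its real roots within $2^{-b}$. We choose one
point of the complex plane such that the distance from a root to this point
shows whether the root is real and, if so, where it lies. One shift of the
variable followed by classical root-squaring then solves the problem. No
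auxiliary root-finder, descending process or proximity test is needed, and the
real roots may be numerous, clustered or multiple.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eqpoly}
p(x)=\sum_{i=0}^np_ix^i=p_n\prod_{j=1}^n(x-x_j),\qquad p_n\ne0,\quad n\ge2,
\end{equation}
have real coefficients, and let $x_1\le\dots\le x_r$ be its real roots, listed
with their multiplicities. The main result of Pan \cite{P14}, stated in its
Introduction and supported by its Algorithm 4.1, is that these roots can be
approximated in $O(kn\log n)$ arithmetic operations for $k=O(b+d)$. Here
$2^{-b}$ is the error tolerance and $2^{-d}$ bounds the distance of the nonreal
roots from the real axis. We prove this result in the following form.

\begin{theorem}\label{thmain} ({\em Real Root-finding.})
Let $b$ and $d$ be positive integers. Suppose that $|x_j|\le1$ for all $j$ and
$|\Im x_j|\ge2^{-d}$ for $j>r$. Given $b$, $d$ and the coefficients of $p(x)$,
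one can compute $r$ and real numbers $\tilde x_1,\dots,\tilde x_r$ with
$|\tilde x_j-x_j|\le2^{-b}$, $j=1,\dots,r$, deterministically, by using
$O((b+d)n\log n)$ arithmetic operations and comparisons.
\end{theorem}

Our tolerance applies to the roots themselves, whereas in \cite{P14} it applies
to the coefficients of an intermediate polynomial. The scaling into the unit
disc is that of \cite[Section 2.2]{P14}, and the iteration count of that paper
fails without a bound on the roots (see Remarks \ref{rescale} and \ref{remob}).

The route of \cite{P14} has four stages. A M\"obius iteration drives the
nonreal roots toward $\pm\sqrt{-1}$. An approximate factor of degree $r$ is
extracted from the resulting polynomial. Its roots are found by one of the
special algorithms for polynomials with only real roots \cite{BT90},
\cite{BP98}, \cite{DJLZ97}. Finally the iteration is undone step by step, with
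proximity tests choosing $r$ of $2r$ candidates at each step.

We replace these stages by one computation of the distances from the roots to
the point $c=-2+2^{d+3}\sqrt{-1}$. A circle that has center $c$ and meets the
segment $[-1,1]$ is so nearly horizontal that it misses all nonreal roots, and
yet it meets the segment only once. So the distances to $c$ both select the
real roots and locate them. This is Theorem \ref{thgeo}, whose proof is a
one-line identity. Section \ref{sbasic} proves what we need about computing the
distances, and the only outside tool used in Sections \ref{sbasic} and
\ref{sreal} is fast polynomial multiplication.

The resulting Algorithm \ref{algmain} performs $b+2d+\log\log n+O(1)$ squarings,
which proves Theorem \ref{thmain} whenever $b+d\ge\log\log n$. The iteration
count of \cite{P14} tacitly requires the same inequality (Remark \ref{remob}).
So that the theorem holds without exception, the Appendix treats the remaining
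very coarse tolerances separately.

The tools of Section \ref{sbasic} are old. The bounds on the moduli of the roots
go back to Van Vleck \cite{V25} and Ostrowski \cite{O40} (see also \cite{H74}).
Sch\"onhage \cite{S82} combined them with root-squaring to approximate one
modulus, and Pan \cite[Section 4]{P00} approximated all of them at once.
The closest earlier work is that of Pan and Zhao \cite{PZ15}, which develops the
tentative Algorithm 4.6 of \cite{P14}. It computes the distances to the origin,
applies sign tests, and refines the simple, well isolated real roots by another
algorithm. Its Section 6 isolates complex roots by intersecting annuli around
three remote centers, one of them random, and the idea of a remote center should
be credited to it. Imbach and Pan \cite{IP21} use such annuli to speed up
subdivision, while \cite{PZ17} develops the randomized matrix iterations of
\cite{P14}. Our contribution is the placement of a single center that makes all
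matching, testing and refinement unnecessary. We have not found it in these
papers.

Throughout, a ``flop'' is an exact arithmetic operation or a comparison of real
numbers, and the roots of unity needed for the FFT are available as constants.
Then two polynomials of degree at most $n$ can be multiplied, or divided with
remainder, in $O(n\log n)$ flops \cite[Chapters 8 and 9]{GG13}. Logarithms are to
base $2$, and $D(0,\rho)=\{x:|x|\le\rho\}$. The {\em root radii} of a polynomial
are the moduli of its roots, listed with multiplicities in nondecreasing order.

\section{Classical Tools for Polynomials}\label{sbasic}

\subsection{Shifting and Squaring the Roots}

\begin{theorem}\label{thmaps} ({\em Shift and Root-squaring}, cf. \cite{ASU75}, \cite{H59}.)
Given a polynomial $q$ of degree $n$ and scalars $c$ and $H$, one can compute in
$O(n\log n)$ flops (i) the polynomial $q(c+Hz)$ and (ii) a polynomial of degree
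$n$ whose roots are the squares of the roots of $q$.
\end{theorem}

\begin{proof}
(i) The coefficient of $z^j$ is
$\frac{H^j}{j!}\sum_{i\ge j}(i!\,q_i)\frac{c^{i-j}}{(i-j)!}$, and these sums form
one convolution. (ii) Take the polynomial $f$ defined by $f(z^2)=q(z)q(-z)$.
\end{proof}

\subsection{Root Radii from the Largest Terms}

\begin{theorem}\label{thterm} ({\em The Largest Term}, cf. \cite{V25}, \cite{O40}.)
Let $f(z)=\sum_{i=0}^nf_iz^i$, $f_0f_n\ne0$, have root radii
$\rho_1\le\dots\le\rho_n$. Let $t>0$, and let $i=\nu$ maximize $|f_i|t^i$. Then
$\rho_j\le2nt$ for $j\le\nu$, and $\rho_j\ge t/(2n)$ for $j>\nu$.
\end{theorem}

\begin{proof}
By scaling, let $t=1$. Suppose that fewer than $\nu$ roots lie in $D(0,2n)$.
Expand the product over the remaining roots $w$ as a power series,
$\prod_w(1-z/w)^{-1}=1+\sum_{l\ge1}c_lz^l$. Then
\[
1+\sum_{l\ge1}|c_l|\le\prod_w\Big(1-\frac1{|w|}\Big)^{-1}
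<\Big(1-\frac1{2n}\Big)^{-n}\le2 .
\]
This series times $f(z)$ is a polynomial of degree less than $\nu$. Hence
$f_\nu=-\sum_{l=1}^{\nu}c_lf_{\nu-l}$, which is impossible because $f_\nu$ is a
largest coefficient and $\sum_{l\ge1}|c_l|<1$. This proves the first bound.
The second is the first one applied to $z^nf(1/z)$.
\end{proof}

Root-squaring shrinks the factor $2n$ to nearly $1$. In the next proof we replace
the usual convex hull computation by the standard bisection search for monotone
maximizers, which requires no logarithms or radicals.

\begin{theorem}\label{thradii} ({\em All Root Radii}, cf. \cite{S82}, \cite{P00}.)
Let a polynomial $q$ have root radii $1/2\le\rho_1\le\dots\le\rho_n\le2$. For an
integer $m\ge1$ put $k=m+\lceil\log\log(2n)\rceil$. Then $k$ root-squarings and
$O(kn)$ further flops yield numbers $\tilde\rho_1,\dots,\tilde\rho_n$ with
$|\tilde\rho_j^{\,2}-\rho_j^2|\le2^{4-m}$ for all $j$.
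\end{theorem}

\begin{proof}
Put $\sigma=1+2^{-m}$ and $K=2^k$. Then $\sigma^{2^m}\ge2$, and so
$\sigma^K\ge2n$. The $k$ squarings give a polynomial $f$ with root radii
$\rho_j^K$. Call an index $\nu$ {\em dominant} at an integer $a$ if $i=\nu$
maximizes $|f_i|\sigma^{Kai}$. For such $\nu$, Theorem \ref{thterm} gives
\begin{equation}\label{eqdom}
\rho_j\le\sigma^{a+1}\ \text{ for } j\le\nu,\qquad
\rho_j\ge\sigma^{a-1}\ \text{ for } j>\nu .
\end{equation}
Let $A=2^{m+1}$. Since $\sigma^{A-1}\ge4/\sigma>2$, it follows that $0$ is
dominant at $-A$ and $n$ is dominant at $A$.

We maintain a list of segments $[a,a']$, each with indices $\nu<\nu'$ dominant at
$a$ and $a'$, such that the ranges $(\nu,\nu']$ partition $\{1,\dots,n\}$.
We start from $[-A,A]$ with the range $(0,n]$. Consider the midpoint of a listed
segment. There no term with $i<\nu$ exceeds the $\nu$th term, because this holds
at $a$ and the $\nu$th term grows faster. Likewise no term with $i>\nu'$ exceeds
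the $\nu'$th term. So a scan of $i=\nu,\dots,\nu'$ finds an index dominant at the
midpoint. Split the segment at its midpoint and the range at this index, and
discard a half whose range is empty.

The scan compares squared moduli and takes $O(\nu'-\nu)$ flops. The powers
$\sigma^{a}$ and $\sigma^{Ka}$ are updated from the left end to the midpoint by
one multiplication each, using a table of $\sigma^{2^l}$, $0\le l\le k+m+1$.
Thus halving all listed segments costs $O(n)$ flops.

After $m+2$ such rounds every segment has the form $[a,a+1]$. For $j$ in its
range put $\tilde\rho_j=\sigma^a$. By (\ref{eqdom}),
$\sigma^{a-1}\le\rho_j\le\sigma^{a+2}$, whence
\[
1-2^{2-m}\le\sigma^{-4}\le\tilde\rho_j^{\,2}/\rho_j^2\le\sigma^2\le1+2^{2-m}.
\]
It remains to recall that $\rho_j^2\le4$.
\end{proof}

\section{The Real Root-finder}\label{sreal}

\subsection{The Choice of the Center}

Write
\[
H=2^{d+3},\qquad c=-2+H\sqrt{-1},\qquad \phi(x)=|x-c|^2-H^2 .
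\]

\begin{theorem}\label{thgeo} ({\em One Distance Selects and Locates a Real Root.})
Let $|x|\le1$. If $x$ is real, then $\phi(x)=(x+2)^2\in[1,9]$. If
$|\Im x|\ge2^{-d}$, then $\phi(x)\le-7$ or $\phi(x)\ge17$.
\end{theorem}

\begin{proof}
We have $\phi(x)=|x+2|^2-2H\,\Im x$, where $1\le|x+2|^2\le9$ and $2H2^{-d}=16$.
\end{proof}

\subsection{The Algorithm and Its Cost}

\begin{algorithm}\label{algmain} Real root-finding from the distances to $c$.

\smallskip\noindent
\textsc{Input:} the integers $b$ and $d$ and the coefficients of $p(x)$, as in
Theorem \ref{thmain}.

\smallskip\noindent
\textsc{Output:} the number $r$ and approximations to $x_1,\dots,x_r$ within $2^{-b}$.

\smallskip\noindent
\textsc{Computations:}
\begin{enumerate}
\item Compute $q(z)=p(c+Hz)$.
\item Apply Theorem \ref{thradii} to $q$ with $m=b+2d+11$, and put
$y_j=H^2(\tilde\rho_j^{\,2}-1)$ for $j=1,\dots,n$.
\item For each $j$ with $0\le y_j\le10$, in the order of increasing $j$, output
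$\sqrt{y_j}-2$. Compute the square root within $2^{-b-1}$ by $b+3$ bisections of
$[0,4]$. Output the number of these indices $j$ as $r$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thalg} ({\em Correctness and Cost.})
Algorithm \ref{algmain} is correct and uses $O(kn\log n)$ flops, where
$k=b+2d+11+\lceil\log\log(2n)\rceil$.
\end{theorem}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be the roots of $p$ in the order of increasing distance
from $c$. The root radii of $q$ are $\rho_j=|\xi_j-c|/H$. They differ from $1$
by at most $3/H$, so Theorem \ref{thradii} applies. Since
$\phi(\xi_j)=H^2(\rho_j^2-1)$, it gives
\[
|y_j-\phi(\xi_j)|\le H^22^{4-m}=2^{-b-1}.
\]
By Theorem \ref{thgeo}, therefore, $0\le y_j\le10$ if and only if $\xi_j$ is real.
In that case $\xi_j+2\ge1$, and so
\[
\big|\sqrt{y_j}-2-\xi_j\big|
=\frac{|y_j-(\xi_j+2)^2|}{\sqrt{y_j}+\xi_j+2}\le2^{-b-1}.
\]
The bisections add an error of at most $2^{-b-1}$. The real roots appear in the
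order $x_1,\dots,x_r$ because $\phi$ increases on $[-1,1]$. The shift and the $k$
squarings cost $O(kn\log n)$ flops by Theorem \ref{thmaps}, and everything else
costs $O(kn)$.
\end{proof}

If $b+d\ge\log\log n$, then $k=O(b+d)$, and Theorem \ref{thmain} is proved. The
opposite case is Theorem \ref{thcoarse}.

\begin{remark}\label{rer} (Knowing $r$ Instead of $d$.)
The algorithm of \cite{P14} takes $r$ as input and finds $k$ as it runs. We can do
the same. The real roots pass the test of Stage 3, and are approximated correctly,
for every trial value of $d$. So the output is correct as soon as exactly $r$
indices pass. Start from the trial value $b+\lceil\log\log(2n)\rceil$ and double it
until this happens. The costs grow geometrically, and their sum obeys the bound of
Theorem \ref{thalg} for the true $d$.
\end{remark}

\begin{remark}\label{rescale} (Larger Roots.)
If the roots lie in $D(0,2^g)$ for a positive integer $g$, apply Theorem
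\ref{thmain} to $p(2^gx)$ with the parameters $b+g$ and $d+g$. The cost is
$O((b+d+g)n\log n)$ flops.
\end{remark}

\begin{remark}\label{remob} (The Iteration Count of \cite{P14}.)
Algorithm 4.1 of \cite{P14} applies the map $x\mapsto(x-1/x)/2$ to the roots $k$
times and then the map $x\mapsto x^2+1$. It takes the $r+1$ leading coefficients of
the resulting monic polynomial as its approximate factor. As is classical, the first
map squares $u=(x-\sqrt{-1})/(x+\sqrt{-1})$, which explains the quadratic
convergence, and $x^2+1=-4u/(1-u)^2$.

Take $p(x)=(x-1/\sqrt3)(x^2+R^2)^s$ for $R>0$, and put $\tau=|R-1|/(R+1)$. After
$k\ge1$ steps one obtains $(y-4/3)(y+\eta)^{2s}$, where $\eta\ge4\tau^{2^k}$. The
extracted factor is $y-4/3+2s\eta$, with an error of at least $8s\tau^{2^k}$. To
bring it below $1$, one needs $k\ge\log\log n-O(1)$ when $R=1/2$, and
$k\ge\log R-O(1)$ when $s=1$ and $R$ is large. In both cases $b=d=1$ is admissible.
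Thus the count $k=O(b+d)$ for that iteration presupposes both a bound on the roots
and $\log\log n=O(b+d)$.
\end{remark}

\begin{remark}\label{reprec} (Precision.)
Like the estimate of \cite{P14}, Theorem \ref{thmain} counts exact operations.
Root-squaring produces coefficients of widely different magnitudes, and we make no
claim about numerical stability or Boolean cost. In particular, Algorithm
\ref{algmain} is not offered as a substitute for the matrix iterations of
\cite{P14} and \cite{PZ17} in double precision.
\end{remark}

\section{Real Eigenvalues of a Real Matrix}

The characteristic polynomial of a real $n\times n$ matrix can be computed in
$O(n^3)$ flops by reduction to Hessenberg form \cite[Section 2.2]{C93}. If the
eigenvalues satisfy the assumptions of Theorem \ref{thmain}, then the real ones
can be approximated within $2^{-b}$ in $O(n^3+(b+d)n\log n)$ flops. In exact
arithmetic this is within the bound $O(kn^3)$, $k=O(b+d)$, of
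\cite[Section 5]{P14}.

\appendix
\section{Very Coarse Tolerances}

When $b+d<\log\log n$, there are few subintervals to examine, and we can count the
roots in all of them by summing a rational filter over the roots. Filtering is a
standard device for counting eigenvalues (see, e.g., \cite{DPS13}). We use
Hoeffding's inequality \cite{H63}: if $Y$ is the mean of $L$ independent random
variables with values $\pm1$, then each of the events $Y-\mathbb EY\ge\epsilon$ and
$Y-\mathbb EY\le-\epsilon$ has probability at most $\exp(-L\epsilon^2/2)$, for
every $\epsilon>0$.

\begin{theorem}\label{thcoarse} ({\em Coarse Tolerances.})
If $b+d<\log\log n$, then the task of Theorem \ref{thmain} can be solved in
$O(n\log n)$ flops.
\end{theorem}

\begin{proof}
Put $\epsilon=2^{-b-1}$, $\delta=1/(16n)$, $L=2^{2b+3}\lceil\log(16n)\rceil$ and
$M=2^{d+3}L=O(\log^3n)$. For real $t$ define
\[
F_t(x)=2^{-L}\sum_{\substack{0\le i\le L\\ 2i/L-1\le t}}\binom Li(1+x)^i(1-x)^{L-i},
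\qquad B(x)=1+2^{-L}T_M(x),
\]
where $T_M(\cos\theta)=\cos(M\theta)$ is the Chebyshev polynomial.

For $x\in[-1,1]$, the value $F_t(x)$ is the probability that $Y\le t$ when the $L$
variables have expectation $x$. So it lies in $[0,1]$, is at least $1-\delta$ if
$x\le t-\epsilon$, and is at most $\delta$ if $x\ge t+\epsilon$. For these real
$x$ we also have $|1/B(x)-1|\le1/(2^L-1)\le\delta$.

For a nonreal root $x=\cos\theta$ we have $2^{-d}\le|\Im x|\le\sinh|\Im\theta|$, and
so $|\Im\theta|\ge2^{-d-1}$. Hence $|T_M(x)|\ge\sinh(4L)\ge16^L$ and $|B(x)|\ge4^L$.
Since $|F_t|\le2^L$ on $D(0,1)$, we get $|F_t(x)/B(x)|\le\delta$.

Let $N(t)$ be the number of real roots not exceeding $t$. By the above bounds, the
real number $S(t)=\sum_{j=1}^nF_t(x_j)/B(x_j)$ lies between
$N(t-\epsilon)-1/8$ and $N(t+\epsilon)+1/8$. So the integer $s(t)$ nearest to it
satisfies
\[
N(t-\epsilon)\le s(t)\le N(t+\epsilon).
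\]
Let $t$ range over the multiples of $\epsilon$ in $[-1-2\epsilon,1+\epsilon]$.
Then $s(t)$ equals $0$ at the first point and $r$ at the last. For $1\le j\le r$
let $\tilde x_j$ be the first point with $s(t)\ge j$. We have
$N(\tilde x_j-2\epsilon)<j\le N(\tilde x_j+\epsilon)$, and thus
$|\tilde x_j-x_j|\le2\epsilon=2^{-b}$.

It remains to compute $S(t)$. The roots $\beta$ of $B$ are simple, because the
critical values of $T_M$ are $\pm1$, and none is a root of $p$. Let
$R_t=F_t\,p'p^{-1}\bmod B$. Since $\deg F_t<M$, partial fractions and then
Lagrange interpolation give
\[
S(t)=-\sum_\beta\frac{F_t(\beta)\,p'(\beta)}{B'(\beta)\,p(\beta)}
=-\frac{\text{the coefficient of }x^{M-1}\text{ in }R_t}
{\text{the leading coefficient of }B}.
\]
Reducing $p$ and $p'$ modulo $B$ costs $O(n\log n)$ flops. The rest involves
$O(2^b)$ values of $t$ and polynomials of degree $O(M)$, including one inversion
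modulo $B$ by Euclid's algorithm. It takes $(\log n)^{O(1)}$ flops, and listing the
output takes $O(n)$.
\end{proof}

\end{document}
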